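# PREDICTION HORIZONS FOR EDGE EXCHANGEABLE NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We observe $n$ edges of an edge exchangeable network whose edges have at most $k$ vertices, and ask for the probability that the edge arriving after $m$ more contains a new vertex. When $(\log n)^{2+\delta}\le k\le n^{1/3}$ for a fixed $\delta>0$, this problem has a sharp threshold at
$$m^*=\frac{n\log\log n}{\log k-2\log\log n}.$$
Below the threshold, the probability can be estimated uniformly consistently. Above it, two edge exchangeable models generate asymptotically indistinguishable data while assigning the event probabilities near $0$ and near $1$. In particular, looking ahead by $m=n$ edges takes $\exp(k^{1/3+o(1)})$ observations in the worst case. When $k\sim(\log n)^\beta$ with $0<\beta<2$, the horizon is $n(\log n)^{1-\beta/2+o(1)}$. By contrast, the expected number of new vertices in the edge can be estimated whenever $(n+m)\log(2k)=o(n\log n)$, and so can the probability itself in vertex components models of fixed arity $k$.

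## 1. INTRODUCTION

A model for a growing network is valued largely for what it says about the part not yet observed. Crane and Dempsey (2016, Section 6.3) make this case for edge exchangeability by fitting their Hollywood model to a database of movies and computing the probability that the next movie casts a new actor. Within that model the calculation extends to any later movie. Their representation theorem, however, allows an arbitrary distribution on casts, and it is unclear how much of this predictive power belongs to edge exchangeability itself.

When every cast has one member, this is the classical problem of unseen species. Its solution (Orlitsky et al., 2016; Valiant and Valiant, 2016) can be summarized as follows:

> *A sample of size $n$ supports extrapolation of the species discovery curve to order $n\log n$ further draws, and no farther.*

Eriksson (2026) extends this theory to sets of bounded size with arbitrary dependence among their members. For predicting the number of new species, the size bound enters his risk bounds only as a multiplicative factor. The event considered by Crane and Dempsey depends on a cast jointly, and it raises a different question:

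> *If we assume only edge exchangeability and a bound on the size of an edge, how far ahead can we estimate the chance that an interaction brings a new vertex?*

We show that the horizon falls from $n\log n$ to order $n$ once casts have polylogarithmic size, and we find its exact constant for $(\log n)^{2+\delta}\le k\le n^{1/3}$. For example, with $k\sim(\log n)^4$ the probability can be estimated $0.49n$ movies ahead. At $0.51n$ movies ahead, no estimator is asymptotically better in the worst case than the constant $1/2$.

Section 2 defines the problem and Section 3 states the results. Sections 4 and 5 describe the examples and the estimator. Section 6 discusses related work, and Section 7 contains the proofs.

## 2. PREDICTION FROM INTERACTION DATA

2.1. **Edge exchangeable networks.** We call vertices *actors* and edges *movies*. Let $\Omega$ be the set of nonempty finite subsets of $\mathbb N$, and let $\mathcal F_k$ be the set of probability distributions on $\Omega$ supported by sets of size at most $k$. Given $f\in\mathcal F_k$, draw $X_1,X_2,\ldots$ independently from $f$. The data are the *edge-labeled network* $\mathcal Y_n$, that is, the sequence $(X_1,\ldots,X_n)$ up to renaming of actors.

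By Crane and Dempsey (2016, Theorem 4.2), blip-free edge exchangeable networks arise by first drawing $f$ from a mixing measure $\phi$. Their edges may be ordered and may repeat an actor. This makes no difference here, since our estimators ignore such information and the casts in our examples can be listed in uniformly random order.

We write $q_a=\mathrm{pr}(a\in X_1)$, so that $\sum_aq_a\le k$. Throughout, $L=\log n$, the integers $k\ge1$ and $m\ge0$ may depend on $n$, and limits are as $n\to\infty$.

2.2. **Discovery probabilities.** A *newcomer* in a movie is an actor who appears in no earlier movie.

**Definition 2.1** (Prediction risk). *The* discovery probability *of $f$ after $N$ movies is*
$$\rho_f(N)=\mathrm{pr}(X_{N+1}\not\subseteq X_1\cup\cdots\cup X_N).$$
*The* prediction risk *is*
$$R(n,m,k)=\inf_{\hat\rho}\sup_{f\in\mathcal F_k}E_f\,|\hat\rho(\mathcal Y_n)-\rho_f(n+m)|.$$

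The risk is nondecreasing in $k$ and at most $1/2$. By convexity, allowing randomized estimators does not change it. Our lower bounds take the following form.

**Definition 2.2** (Unpredictability). *The sequence $(m,k)$ is* unpredictable *if, for every $\varepsilon>0$ and all large $n$, there are mixing measures $\phi_0,\phi_1$ on $\mathcal F_k$ under which the laws of $\mathcal Y_n$ are within $\varepsilon$ in total variation, and*
$$\int\rho_f(n+m)\,\phi_0(df)\le\varepsilon,\qquad\int\rho_f(n+m)\,\phi_1(df)\ge1-\varepsilon.$$

Unpredictability implies $R(n,m,k)\to1/2$. Indeed, for an estimator with values in $[0,1]$, the two Bayes risks sum to at least $E_0(\hat\rho-\rho_f)+E_1(\rho_f-\hat\rho)\ge1-3\varepsilon$.

**Remark 2.3.** One may prefer the discovery probability conditional on $f$ and the observed movies. Deleting $X_i$ changes its value given $X_1,\ldots,X_N$ by at most the sum of $q_a$ over actors who appear only in $X_i$. This sum has second moment at most $k^2/(N-1)^2$, so the Efron–Stein inequality bounds the variance of the conditional probability by $Nk^2/(N-1)^2$. Conditioning on fewer movies only lowers the variance. For $k\le n^{1/3}$, the choice of target therefore changes the risk by $o(1)$.

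## 3. THE PREDICTION HORIZON

3.1. **Large casts.** Our main result locates the transition to first order.

**Theorem 3.1.** *Fix $\delta>0$ and $0<\gamma<1$. Suppose that $L^{2+\delta}\le k\le n^{1/3}$, and put*
$$m^*=\frac{n\log L}{\log(k/L^2)}.$$

(a) *If $m\le(1-\gamma)m^*$, then $R(n,m,k)\to0$.*

(b) *If $m\ge(1+\gamma)m^*$, then $(m,k)$ is unpredictable, and so $R(n,m,k)\to1/2$.*

For $k\sim L^\beta$ with $\beta>2$, the horizon is asymptotic to $n/(\beta-2)$. If $\log k/\log L\to\infty$, it is $o(n)$. The theorem also determines how much data a fixed relative extrapolation requires.

**Corollary 3.2.** *Fix $r>0$, and let $n_r(k)$ be the least integer such that $R(n,\lfloor rn\rfloor,k)\le1/4$ for all $n\ge n_r(k)$. Then*
$$\log n_r(k)=k^{\,r/(2r+1)+o(1)}\quad\text{as }k\to\infty.$$

3.2. **Small casts.** Below $L^2$, the size of the cast shortens the classical horizon by roughly $\sqrt k$.

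**Theorem 3.3.** (a) *If $n+m=o(nL/\sqrt k)$, then $R(n,m,k)\to0$.*

(b) *If $k\to\infty$, $k\le L^2/\log L$, and*
$$\frac{(n+m)\sqrt k}{nL(\log k)^{3/2}}\to\infty,$$
*then $(m,k)$ is unpredictable.*

The two bounds differ by a factor $(\log k)^{3/2}$, which we do not remove. They give the horizon $nL^{1-\beta/2+o(1)}$ for $k\sim L^\beta$ with $0<\beta<2$.

3.3. **Comparison with the vertex components model.** Let $\mu_f(N)=\sum_aq_a(1-q_a)^N$ be the expected number of newcomers in movie $N+1$. In the *vertex components model with $k$ roles*, a cast is the set of values of $k$ independent draws from a distribution $W$ on $\mathbb N$. The Hollywood model with $k$ roles per movie is a mixture of these models.

**Proposition 3.4.** *If $(n+m)\log(2k)=o(nL)$, there is an estimator $\hat\mu$ with values in $[0,k]$ such that*
$$\sup_{f\in\mathcal F_k}E_f|\hat\mu-\mu_f(n+m)|\to0.$$
*Moreover, $E_f|1-(1-\hat\mu/k)^k-\rho_f(n+m)|\to0$ uniformly over vertex components models with $k$ roles.*

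Thus, for $k\sim L^4$, the mean number of newcomers can be estimated with vanishing absolute error for every $m=o(nL/\log L)$. The probability of at least one newcomer is already out of reach at $m=n$. It is the independent filling of roles that lets the vertex components model convert the first quantity into the second.

## 4. THE REPERTORY MODEL

Our examples are built from actors who always appear together. A *troupe* is a nonempty finite set of actors with a *rate* $\lambda\ge0$. A *company* is a finite collection of disjoint troupes.

Fix $0<\varepsilon<1/2$ and a law $P$ for a random company, and put
$$I=\lceil(n+m)/\varepsilon\rceil,\qquad J=\lceil\varepsilon n+n^{2/3}\rceil.$$
Draw $I$ independent companies from $P$, using disjoint sets of actors. Given these companies, generate movies independently as follows.

- With probability $1-\varepsilon$, the movie is a *feature*, whose cast is all the actors of a uniformly chosen company.
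- With probability $\varepsilon$, it is a *revue*. Every troupe of every company independently receives a Poisson$(\lambda/J)$ number of calls, where $\lambda$ is its rate. The cast is the union of the troupes called.

Any cast that is empty or has more than $k$ actors is replaced by one fixed actor who belongs to no company. The resulting distribution of a movie is a random element of $\mathcal F_k$. We call its law the *repertory mixing measure* of $P$.

The data reveal only part of a company. Give each troupe of rate $\lambda$ an independent Poisson$(\lambda)$ number of calls. The *record* of the company consists of the multiset of pairs (size, number of calls) for the called troupes, together with the total number of actors in uncalled troupes.

**Lemma 4.1.** *Let $n/L\le m\le n^3$, $t=1+m/n$ and $0<\lambda_0\le L$, and let $P_0,P_1$ be laws of companies, all possibly depending on $n$. Under $P_0$, let $Q$ be the mean number of troupes, and let $M$ be the mean of the sum of size times rate over troupes. Put $\xi=4tM/(\varepsilon^3k)$. Suppose that:*

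1. *for large $n$, with $P_0$-probability at least $1-2\varepsilon$, the company has between $1$ and $k/2$ actors and all its rates are at least $\lambda_0$;*
2. *for large $n$, with $P_1$-probability at least $1-2\varepsilon$, the company has at most $k$ actors and has a troupe of rate zero;*
3. $Q\exp\{-(1-\xi-n^{-1/4})t\lambda_0\}\to0$;
4. *the laws of the record under $P_0$ and $P_1$ are within $O(n^{-4})$ in total variation.*

*Then, for large $n$, the two repertory mixing measures satisfy the conditions of Definition 2.2 with $5\varepsilon$ in place of $\varepsilon$.*

An actor of rate zero can debut only in a feature. In the record, however, such an actor looks like one more member of an uncalled troupe. We show that order $L$ uncalled troupes, with random sizes of order $L$, suffice to conceal whether a company has such actors. A company of $k$ actors has room for about $k/L$ troupes of that size, so their rate can be nearly $\log(k/L^2)$. The uncalled troupes then all appear within about $m^*$ further movies. This explains the form of the threshold.

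## 5. INFERENCE BY SEQUENTIAL SEARCH

Our estimator first uses a short search to remove large groups of unseen actors from a test cast. It then applies approximate inclusion–exclusion to the actors who remain.

Fix $0<\varepsilon<1$ and integers $s\ge1$, $D\ge0$ and $n_1$, with $n^{2/3}\le n_1\le n/6$. Put
$$n_0=n-3n_1,\qquad z^*=m+3n_1,\qquad g=\lceil\sqrt{s/\varepsilon}\,\rceil,\qquad w=\frac s{s+1}.$$
With $T_g$ the Chebyshev polynomial of degree $g$, define $p(j)=T_g(w^{j-1})/T_g(1/w)$. Since $T_g(1+1/s)\ge1+g^2/s$,
$$p(0)=1\qquad\text{and}\qquad|p(j)|\le\varepsilon\quad\text{for }j\ge1.\tag{1}$$

Let movies arrive according to a Poisson process $\Pi$ on $\Omega\times[0,\infty)$ with intensity $f\otimes\mathrm{Leb}$. For $z>0$, call a movie *early* if it arrives in $[0,n_0]$ and *late* if it arrives in $(n_0,n_0+z]$. Take an independent test movie $X\sim f$, and let $U_0$ be the set of its actors who are in no early movie.

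Start with $U=U_0$. While $|U|>s$ and fewer than $D$ rounds have been performed, carry out the following round.

> Choose $a\in U$ uniformly and look for the first late movie containing $a$. If there is none, the search *fails* and stops. Otherwise remove all actors of that movie from $U$.

A search that does not fail is *complete* if it ends with $|U|\le s$, and *abandoned* otherwise. For a complete search, let $Z$ be the number of actors of the final set $U$ who are in no late movie, and put $\Psi(z)=p(Z)$. In the other cases put $\Psi(z)=0$. Define
$$H_f(z)=E\,\Psi(z).$$

For $z\le n_1$, we estimate $H_f(z)$ by using $n_1$ of the observed movies as test movies. We then choose $\hat f\in\mathcal F_k$ so that $H_{\hat f}$ fits this estimate, and report $\rho_{\hat f}(n+m)$. Section 7.2 specifies the fit and proves the following bound.

**Proposition 5.1.** *Let $k\le n^{1/3}$. Suppose that either $s=k$ and $D=0$, or, for some $\lambda>0$,*
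$$s=\lceil2ke^{-\lambda}/\varepsilon\rceil,\qquad D=\lceil2e^{\lambda z^*/n_0}\log(1/\varepsilon)\rceil.\tag{2}$$
*Then*
$$R(n,m,k)\le6\varepsilon+\frac{4k}{\sqrt n}+2e^{3g}\Big(\frac{2z^*}{n_1}\Big)^{D}\big(7n^{-1/6}\big)^{n_1/(\pi z^*)}.\tag{3}$$

When $z^*/n_1$ is bounded, the last term vanishes if $D$ and $\sqrt s$ are both $o(L)$. Below $m^*$, one choice of $\lambda$ meets both requirements.

## 6. DISCUSSION OF RELATED WORK

6.1. **Unseen species.** Extrapolation of the number of species begins with Good and Toulmin (1956), whose estimator covers $m\le n$, and Efron and Thisted (1976). Orlitsky et al. (2016) establish the $n\log n$ horizon and also treat sets with independent membership. Polyanskiy and Wu (2019) determine the error exponent for fixed $m/n$.

The closest work is Eriksson (2026), who studies the sampling model of Section 2 and notes its connection to edge exchangeability. His target is the number of new vertices, whose mean depends only on the marginals $q_a$. The first assertion of Proposition 3.4 is a variant of these results, which we include for comparison.

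For one step ahead, Ayed et al. (2019) estimate the expected number of new features, and the general leave-one-out theorem of Chatterjee et al. (2025) applies to the probability of a newcomer. We know of no earlier result on how the horizon for that probability depends on $k$.

6.2. **Approximation and moment matching.** The use of Chebyshev polynomials in (1), and the resulting $\sqrt k$, come from the approximate inclusion–exclusion of Linial and Nisan (1990). A sampling stage followed by polynomial approximation appears in work on the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018). The composition of dual polynomials in the latter paper also suggested our construction for Theorem 3.3(b).

Priors with matching moments are a standard source of lower bounds (Lepski et al., 1999; Wu and Yang, 2019). Analytic continuation is used for species problems by Polyanskiy and Wu (2019) and Eriksson (2026). Stretched exponential sample sizes also arise in noisy population recovery (De et al., 2017; Polyanskiy et al., 2017), where the noise is imposed by the observation scheme. Here the casts are observed exactly, and the unseen troupes supply the noise. The new ingredients are the troupe construction and the search that matches it.

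6.3. **Scope.** Our results are asymptotic and worst case, and the mixing measures in the lower bounds depend on $n$. They do not contradict the good fit reported by Crane and Dempsey for movies with small casts. We make no claim that the estimator is computationally efficient.

## 7. PROOFS OF THE MAIN RESULTS

7.1. **Proof of Lemma 4.1.** Write $\phi_j$ for the repertory mixing measure of $P_j$.

*The data are indistinguishable.* First decide which of the first $n$ movies are revues and which company each feature uses. These choices do not depend on $j$. Generate a list of $J$ revues to be used in order. By Chebyshev's inequality, the list is too short with probability at most $n^{-1/3}$.

Over the whole list, a troupe of rate $\lambda$ receives Poisson$(\lambda)$ calls. Given their number, the calls are assigned independently and uniformly to the $J$ revues. The actors in the uncalled troupes of a company appear in exactly the features of that company, however they are divided into troupes. Hence, when the list is long enough, the network can be generated from the $I$ records by a procedure that does not depend on $j$. Replacing empty and oversized casts is a further function of the network. Since $I=O(n^3)$, condition 4 bounds the total variation distance by $O(n^{-1})+n^{-1/3}$.

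*Newcomers are likely under $\phi_1$.* With probability at least $1-4\varepsilon$, movie $n+m+1$ is a feature, its company is as in condition 2, and that company has not been featured before. A troupe of rate zero is never in a revue, so its actors are then newcomers.

*Newcomers are unlikely under $\phi_0$.* Let $V$ be the mean size of a revue given the companies, before any replacement. Then $EV\le IM/J\le2tM/\varepsilon^2$, so $V\le\xi k/2$ with probability at least $1-\varepsilon$.

On this event, consider a troupe of size at most $k/2$ and rate at least $\lambda_0$. Given that a revue calls it, the other troupes contribute more than $k/2$ actors with probability at most $\xi$. Each movie therefore contains the troupe with probability at least $\varepsilon(1-e^{-\lambda_0/J})(1-\xi)$. Since $\lambda_0\le L$, for large $n$ we have
$$\varepsilon n(1-e^{-\lambda_0/J})\ge(1-n^{-1/4})\lambda_0.$$
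The troupe is thus absent from the first $n+m=tn$ movies with probability at most $\exp\{-(1-\xi-n^{-1/4})t\lambda_0\}$.

Outside an event of probability $4\varepsilon$, we have $V\le\xi k/2$ and movie $n+m+1$ features a company as in condition 1. A union bound over its troupes, with condition 3, shows that the probability of a newcomer is at most $4\varepsilon+o(1)$. ∎

7.2. **Proof of Proposition 5.1.** We use the multivariate Mecke formula and the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorems 4.4 and 18.7). For a process of intensity $\eta$ and a bounded functional $F$, the latter states that
$$\operatorname{Var}F(\Pi)\le\int E\{F(\Pi+\delta_x)-F(\Pi)\}^2\,\eta(dx).$$

*Step 1: $H_f(z^*)$ approximates the target.* For every $j\ge0$,
$$0\le\rho_f(j)-\rho_f(j+1)\le\sum_aq_a^2(1-q_a)^j\le\frac k{j+1}.$$
It follows that $|\rho_f(j)-\rho_f(N)|\le2k|j-N|/N$, the case $j<N/2$ being trivial. For $N'\sim\text{Poisson}(N)$, we get
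$$|E\rho_f(N')-\rho_f(N)|\le2k/\sqrt N.\tag{4}$$

Unless the search is abandoned, (1) shows that $\Psi(z^*)$ is within $\varepsilon$ of the indicator that every actor of $X$ appears by time $n_0+z^*=n+m$. If $s=k$, the search is never abandoned.

Under (2), call $a$ *frequent* if $n_0q_a>\lambda$. The mean number of frequent actors in $U_0$ is at most $ke^{-\lambda}\le\varepsilon s/2$. So, with probability at least $1-\varepsilon$, there are at most $s/2$ of them. In that case each round chooses an infrequent actor $a$ with conditional probability at least $1/2$.

Given the previous rounds, the late movies consist of those already found, none of which contains $a$, and a Poisson process on the region not yet searched. The round therefore fails with conditional probability at least $\frac12e^{-\lambda z^*/n_0}$. The chance of $D$ rounds without failure is at most $\varepsilon$, so the search is abandoned with probability at most $2\varepsilon$. In both cases,
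$$|1-H_f(z^*)-\rho_f(n+m)|\le3\varepsilon+2k/\sqrt n\qquad\text{for all }f\in\mathcal F_k.\tag{5}$$

*Step 2: $H_f$ is analytic with controlled growth.* The absolute values of the coefficients of $T_g$ sum to at most $3^g$, and $w\ge1/2$. Hence $p(j)=\sum_{i=0}^g\alpha_iw^{ij}$ with $\sum_i|\alpha_i|\le6^g$. Let $\mathbf 1_S$ indicate that no late movie meets $S$. Expanding a product over $U$ gives
$$w^{iZ}=\sum_{S\subseteq U}(w^i-1)^{|S|}\mathbf 1_S.$$
Put $c_j=\sum_i\alpha_i(w^i-1)^j$. Since $0\le1-w^i\le i/s$, for $|U|\le s$ we obtain
$$p(Z)=\sum_{S\subseteq U}c_{|S|}\mathbf 1_S,\qquad\sum_{S\subseteq U}|c_{|S|}|\le(6e)^g\le e^{3g}.\tag{6}$$

Rescale the late times to $[0,1]$, so that the late movies have intensity $z(f\otimes\mathrm{Leb})$. A complete search has a *transcript* $(U_0,a_1,y_1,\ldots,a_\ell,y_\ell)$ with $\ell\le D$, which lists the actors chosen and the movies found. These movies are distinct, because $a_j\notin y_i$ for $i<j$. Fix a transcript and a subset $S$ of its final set. For $\tau\in[0,1]^\ell$, put
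$$B_\tau=\{(y,u):y\cap S\ne\emptyset\}\cup\bigcup_{i\le\ell}\{(y,u):a_i\in y,\ u<\tau_i\}\subseteq\Omega\times[0,1].$$
By the Mecke formula, the probability that the transcript occurs and $\mathbf 1_S=1$ equals
$$\varphi(z)=A\,z^\ell\int_{[0,1]^\ell}\mathbf 1\{(y_i,\tau_i)\notin B_\tau\text{ for all }i\}\,e^{-z(f\otimes\mathrm{Leb})(B_\tau)}\,d\tau.$$
Here $A\ge0$ is the product of the probability of $U_0$, the probabilities of the uniform choices, and $\prod_if(y_i)$. It does not depend on $z$. Thus $\varphi$ is entire, and
$$|\varphi(z)|\le(|z|/\operatorname{Re}z)^D\varphi(\operatorname{Re}z)\qquad\text{for }\operatorname{Re}z>0.$$

Now $H_f$ is the countable sum of $c_{|S|}\varphi$ over transcripts and sets $S$. By (6), the sum of $|c_{|S|}|\varphi(x)$ is at most $e^{3g}$ for every real $x>0$. The series therefore converges absolutely on the right half-plane, with locally bounded partial sums. Its sum is analytic there, and
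$$|H_f(z)|\le e^{3g}(|z|/\operatorname{Re}z)^D.\tag{7}$$

*Step 3: $H_f$ can be estimated on $(0,n_1]$.* Assign the first $n-n_1$ observed movies the successive arrival times of an independent unit rate Poisson process. For the analysis, continue this process with unobserved independent movies to form $\Pi$. The number of arrivals by time $n_0+n_1=n-2n_1$ exceeds $n-n_1$ with probability at most $n/n_1^2\le n^{-1/3}$. On that event put $\hat H=0$. Otherwise let $\hat H(z)$ be the average of $\Psi(z)$ over the last $n_1$ observed movies, used as test movies with independent searches. This requires only $\mathcal Y_n$ and auxiliary randomness.

Given $\Pi$, the average has mean $F(\Pi)=E(\Psi(z)\mid\Pi)$ and variance at most $1/n_1$. Adding a movie $y$ to $\Pi$ has no effect on $\Psi(z)$ unless $y$ meets $U_0$. It therefore changes $F$ by at most
$$2\sum_{a\in y}q_a\mathbf 1\{a\text{ is in no early movie of }\Pi\}.$$
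The second moment of this quantity is at most $4k\sum_{a\in y}q_a^2e^{-n_0q_a}\le4k^2/n_0^2$. Only times in $[0,n]$ matter and $n_0\ge n/2$, so the Poincaré inequality gives $\operatorname{Var}F\le16k^2/n$. Consequently,
$$E|\hat H(z)-H_f(z)|\le2n^{-1/3}+4k/\sqrt n\le6n^{-1/6},\qquad0<z\le n_1.\tag{8}$$

*Step 4: extrapolation.* Put $b=n_1/2$. The map $z\mapsto\sqrt{(z-b)^2-b^2}$ sends the slit domain $\{\operatorname{Re}z>b\}\setminus(b,2b]$ conformally onto the right half-plane. It sends the two sides of the slit onto the segment from $-\mathrm ib$ to $\mathrm ib$. The harmonic measure of the slit seen from $z^*$ is therefore
$$\frac2\pi\arcsin\frac b{z^*-b}\ge\frac{n_1}{\pi z^*}.$$
Let $\sigma$ be the harmonic measure restricted to the slit and normalized to have mass one. Suppose that $\Delta$ is analytic for $\operatorname{Re}z>0$ and that $|\Delta|\le1$ for $\operatorname{Re}z\ge b$. Subharmonicity of $\log|\Delta|$ and Jensen's inequality give
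$$|\Delta(z^*)|\le\Big(\int|\Delta|\,d\sigma\Big)^{n_1/(\pi z^*)}.\tag{9}$$

Choose $\hat f\in\mathcal F_k$ to minimize $\int|\hat H-H_{\hat f}|\,d\sigma$ to within $1/n$. As $L^1(\sigma)$ is separable, this can be done measurably from a fixed countable family. By (8),
$$E\int|H_{\hat f}-H_f|\,d\sigma\le13n^{-1/6}.$$
By (7), inequality (9) applies to
$$\Delta(z)=\frac{H_{\hat f}(z)-H_f(z)}{2e^{3g}}\Big(\frac bz\Big)^D,$$
and $|\Delta|\le|H_{\hat f}-H_f|/2$ on the slit. Taking expectations and using concavity, we find that $E|H_{\hat f}(z^*)-H_f(z^*)|$ is at most the last term of (3). Applying (5) to both $f$ and $\hat f$ completes the proof. ∎

7.3. **Priors with matching moments.** Both lower bounds use the following standard device.

**Lemma 7.1.** *For $0<\varepsilon<1/2$ there is $K=K(\varepsilon)\ge1$ with the following property. For each integer $d\ge2$, with $\Theta=Kd^2$, there are probability measures $\pi_0,\pi_1$ on $[0,\Theta]$ such that $\pi_0(\{0\})\ge1-\varepsilon$ and $\pi_1$ is supported on $[\log(1/\varepsilon),\Theta]$. Moreover, if $(\nu_\theta)_{0\le\theta\le\Theta}$ is a family of laws on a countable set that is smooth in $\ell^1$ and satisfies $\|\partial_\theta^d\nu_\theta\|_1\le A^d$, then its mixtures under $\pi_0$ and $\pi_1$ are within $(eKAd)^d$ in total variation.*

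*Proof.* Put $x_0=\log(1/\varepsilon)$. Let $x_1,\ldots,x_d$ be the extreme points of $T_{d-1}$, transported to $[x_0,\Theta]$. Lagrange interpolation gives weights $\ell_i$ of alternating sign such that $h(0)=\sum_{i=1}^d\ell_ih(x_i)$ for every polynomial $h$ of degree less than $d$. Taking $h=1$ gives $\sum_i\ell_i=1$. Taking $h$ to be the transported Chebyshev polynomial gives
$$\sum_i|\ell_i|=T_{d-1}\Big(\frac{\Theta+x_0}{\Theta-x_0}\Big)=\cosh\Big(2(d-1)\operatorname{artanh}\sqrt{x_0/\Theta}\Big)\le1+\varepsilon$$
for $K$ large enough. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $\delta_0-\sum_i\ell_i\delta_{x_i}$. They have the stated properties, and their moments of order less than $d$ agree. The Taylor polynomial of $\nu_\theta$ of degree $d-1$ thus has the same integral under both. The remainder has norm at most $(A\Theta)^d/d!\le(eKAd)^d$. ∎

In proving unpredictability we may assume $m\le n^3$. For those $n$ with $m>n^3$, take the uniform distributions on $\lceil n^{5/2}\rceil$ and on $m^2$ one-actor casts. Under both, the first $n$ actors are distinct with probability $1-o(1)$, while $\rho_f(n+m)$ tends to $0$ and $1$ respectively.

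7.4. **Proof of Theorem 3.1.** Put $\Lambda=\log(k/L^2)$. Then $\delta\log L\le\Lambda\le L/3$, and so
$$\frac{3\log L}L\le\frac{m^*}n=\frac{\log L}\Lambda\le\frac1\delta.$$
Implied constants below may depend on $\varepsilon$, $\gamma$ and $\delta$.

*Part (a).* Choose $0<\kappa\le\delta/6$ so small that
$$\frac{1-\gamma+3\kappa}{1-3\kappa/\delta}\le1-\frac\gamma2,$$
and set $n_1=\lfloor\kappa m^*\rfloor$. For large $n$ we have $n^{2/3}\le n_1\le n/6$, $z^*/n_1=O(1)$ and $z^*/n_0\le(1-\gamma/2)m^*/n$. Use (2) with $\lambda=(1+\gamma/2)\Lambda$. Then
$$e^{\lambda z^*/n_0}\le L^{1-\gamma^2/4},\qquad ke^{-\lambda}=L^2e^{-\gamma\Lambda/2}\le L^{2-\gamma\delta/2}.$$
Hence $D=o(L)$ and $g=o(L)$, and the last term of (3) tends to zero. Since $\varepsilon$ is arbitrary, $R(n,m,k)\to0$.

*Part (b).* Write $r=m/n$, and take $\pi_0,\pi_1$ from Lemma 7.1 with $d=\lceil4L\rceil$. Put
$$\lambda_0=\frac{(1+\gamma/2)\log L}r,\qquad c=2e^2Kd.$$
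The assumption on $m$ gives $\lambda_0\le(1-\gamma')\Lambda$, where $\gamma'=\gamma/(2+2\gamma)$. Let $G$ be the geometric law on $\{1,2,\ldots\}$ with mean $c$. Under $P_j$, draw $\theta\sim\pi_j$ and form a company from two independent parts:

- a Poisson$(\theta)$ number of one-actor troupes of rate zero;
- a Poisson$(4de^{\lambda_0})$ number of troupes of rate $\lambda_0$, with independent sizes drawn from $G$.

We check the conditions of Lemma 4.1. The company is nonempty with probability tending to one, and its mean number of actors is at most
$$\Theta+4dce^{\lambda_0}=O(L^2e^{\lambda_0})=O(ke^{-\gamma'\Lambda})=o(k).$$
Conditions 1 and 2 now follow from the properties of $\pi_0$ and $\pi_1$.

Next, $t\lambda_0=\lambda_0+(1+\gamma/2)\log L=O(\Lambda)$ and $M=4dce^{\lambda_0}\lambda_0$. Thus $\xi=O(\Lambda e^{-\gamma'\Lambda})$, and $(\xi+n^{-1/4})t\lambda_0\to0$. Condition 3 follows because
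$$Qe^{-t\lambda_0}=4dL^{-1-\gamma/2}\to0.$$

It remains to compare the records. By Poisson thinning, the called troupes are independent of $\theta$ and of the uncalled troupes, so only the total number of uncalled actors matters. The number of uncalled troupes of rate $\lambda_0$ is Poisson$(4d)$. It is less than $d$ with probability at most $(4e^{-3})^d\le e^{-d}$. Conditional on the complementary event, the total number of uncalled actors has law
$$\nu_\theta=\mathrm{Poisson}(\theta)*G^{*d}*G',$$
where $G'$ is a probability law that does not depend on $\theta$.

Differentiating $\mathrm{Poisson}(\theta)$ in $\theta$ convolves it with $\delta_1-\delta_0$. Since the masses of $G$ decrease from $1/c$, we have $\|(\delta_1-\delta_0)*G\|_1=2/c$. Assigning one difference to each factor $G$ gives $\|\partial_\theta^d\nu_\theta\|_1\le(2/c)^d$. By Lemma 7.1 and the choice of $c$, the two laws of the record are within $2e^{-d}\le2n^{-4}$. This is condition 4. As $\varepsilon$ is arbitrary, $(m,k)$ is unpredictable. ∎

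7.5. **Proof of Corollary 3.2.** If $2<\beta<2+1/r$, Theorem 3.1(a) gives $R(n,\lfloor rn\rfloor,\lceil L^\beta\rceil)\to0$. Monotonicity in $k$ then gives $n_r(k)\le\lceil\exp(k^{1/\beta})\rceil$ for large $k$. If $\beta>2+1/r$, Theorem 3.1(b) gives $R(n,\lfloor rn\rfloor,\lfloor L^\beta\rfloor)\to1/2$, and so $n_r(k)>\lfloor\exp(k^{1/\beta})\rfloor$ for large $k$. Let $\beta$ approach $2+1/r$ from each side. ∎

7.6. **Proof of Theorem 3.3.** *Part (a).* The hypothesis implies $k=o(L^2)$. Apply (3) with $s=k$, $D=0$ and $n_1=\lfloor n/6\rfloor$. For an absolute constant $c>0$, the logarithm of the last term is at most
$$3\sqrt{k/\varepsilon}+O(1)-\frac{cnL}{n+m},$$
which tends to $-\infty$. Since $\varepsilon$ is arbitrary, $R(n,m,k)\to0$.

*Part (b).* Put $\lambda_0=4(\log k)/t$ and $d=\lfloor\kappa\sqrt{k/\log k}\rfloor$, where $\kappa=\kappa(\varepsilon)>0$ is chosen below. Since $k\log k\le2L^2$, the hypotheses give
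$$\frac d{\lambda_0L}\to\infty,\qquad\lambda_0\log k\to0.\tag{10}$$
In particular $t\to\infty$, and $\lambda_0\le1$ for large $n$. Define
$$\chi(x)=\Big(\frac{\sin(x/4)}{x/4}\Big)^4,\qquad h=\sum_{j\in\mathbb Z}(-1)^j\chi(j)\,\delta_{\lambda_0j^2}.$$
The signed measure $h=h^+-h^-$ has an atom of mass one at zero, and its other atoms lie in $[\lambda_0,\infty)$. Both $h^+$ and $h^-$ have mass at least one. Writing $C$ for absolute constants, $|h|$ has mass at most $C$ and first moment at most $C\lambda_0$.

Under $P_j$, draw $\theta\sim\pi_j$. Form a company of one-actor troupes whose rates are a Poisson process with intensity
$$\theta h^++(\Theta-\theta)h^-=\Theta h^-+\theta h.$$
Given $\theta$, the number of troupes of rate zero is Poisson$(\theta)$. The number of actors is Poisson with mean between $\Theta$ and $C\Theta$, where $\Theta\to\infty$ and $\Theta=o(k)$. This gives conditions 1 and 2 of Lemma 4.1. Also $M\le C\Theta\lambda_0$, so $\xi\le16CK\kappa^2/\varepsilon^3\le1/4$ for small $\kappa$. The expression in condition 3 is then at most $C\Theta k^{-2}$, which tends to zero.

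The record amounts to the numbers of troupes receiving $0,1,2,\ldots$ calls. Given $\theta$, these are independent Poisson variables with means $u_i+\theta v_i$, where $u_i$ does not depend on $\theta$ and
$$v_i=\sum_{j\in\mathbb Z}(-1)^jF_i(j),\qquad F_i(x)=\chi(x)e^{-\lambda_0x^2}\frac{(\lambda_0x^2)^i}{i!}.$$
Their joint law $\nu_\theta$ is the convolution exponential of $\sum_i(u_i+\theta v_i)(\delta_{\mathbf e_i}-\delta_{\mathbf 0})$, where $\mathbf e_i$ is the $i$th unit vector. Hence
$$\|\partial_\theta^d\nu_\theta\|_1\le\Big(2\sum_i|v_i|\Big)^d.$$

Poisson summation gives $v_i=\sum_{\ell\text{ odd}}\hat F_i(\pi\ell)$, where $\hat F_i(\omega)=\int F_i(x)e^{-\mathrm i\omega x}dx$. Each $F_i$ is entire and decays rapidly in horizontal strips. For $y>0$,
$$\sum_{i\ge0}|F_i(x\pm\mathrm iy)|=|\chi(x\pm\mathrm iy)|\,e^{2\lambda_0y^2}\le\min\{1,(4/x)^4\}\,e^{y+2\lambda_0y^2}.$$
Shift the line of integration by $y=1/(2\lambda_0)$, in the direction in which $e^{-\mathrm i\omega x}$ decays. This gives $\sum_i|\hat F_i(\omega)|\le Ce^{(2-|\omega|)y}$. Summing over $\omega=\pi\ell$ with $\ell$ odd, and using $\pi-2>1$, we obtain
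$$\sum_i|v_i|\le Ce^{-1/(2\lambda_0)}.$$
By Lemma 7.1 and (10), for large $n$ the laws of the record are within
$$\big(CKd\,e^{-1/(2\lambda_0)}\big)^d\le e^{-d/(4\lambda_0)}\le n^{-4}.$$
This is condition 4, and Lemma 4.1 completes the proof. ∎

7.7. **Proof of Proposition 3.4.** The hypothesis gives $k\le n^{1/3}$ for large $n$. Take $n_1=\lfloor n/6\rfloor$, and replace $\Psi(z)$ by $1/k$ times the number of actors of $U_0$ who are in no late movie. Then
$$H_f(z)=k^{-1}\sum_aq_ae^{-(n_0+z)q_a},$$
which is analytic and bounded by one for $\operatorname{Re}z>0$. The proof of (4) applies to $\mu_f$. Steps 3 and 4 of Section 7.2 apply with $D=0$ and with $e^{3g}$ replaced by one. For $\hat\mu=\mu_{\hat f}(n+m)$, they give
$$E|\hat\mu-\mu_f(n+m)|\le\frac{4k}{\sqrt n}+2k\big(7n^{-1/6}\big)^{n_1/(\pi z^*)}\to0.$$

In the vertex components model, put $N=n+m$, and let $W^*$ be the total weight of the actors absent from the first $N$ movies. Then $\rho_f(N)=1-E(1-W^*)^k$. The indicators of absence are negatively correlated, so
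$$\operatorname{Var}W^*\le\sum_aW_a^2(1-W_a)^{kN}\le\frac1{kN}.$$
Also $0\le kW_a-q_a\le k^2W_a^2$, which gives $0\le kEW^*-\mu_f(N)\le k/N$. The map $x\mapsto1-(1-x/k)^k$ is $1$-Lipschitz on $[0,k]$. Therefore
$$E\big|1-(1-\hat\mu/k)^k-\rho_f(N)\big|\le E|\hat\mu-\mu_f(N)|+\sqrt{k/N}+k/N\to0,$$
uniformly in $W$. ∎
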